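# A Short Proof of the SCAD Oracle Property in Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li and Hu (2015) derived the oracle property of SCAD in single-index quantile regression from a quadratic expansion of the average loss, quoted from earlier work. We show that, given this expansion, one Lagrange equation yields the sparsity and the limit law of every root-$n$ consistent local minimizer on the unit sphere. We also give a short proof of the expansion itself, with no Bahadur representation and no U-process theory. That proof assumes bounded covariates, Lipschitz and nondegeneracy conditions, a bandwidth with $nh^4/\log^2n\to\infty$ and $nh^6\to0$, and an initial estimate with error $O_p(h^2)$. The published statement needs correction. Its matrix inverse must be a generalized inverse, and its covariance formula, which we obtain when the error density at zero depends on the covariates only through the index, can fail otherwise.

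**Keywords:** Single-index model, quantile regression, SCAD, oracle property, convexity.

**AMS Subject Classification:** 62G05.

## §1. Introduction

Quantile regression, due to Koenker and Bassett (1978), describes how covariates move a chosen quantile of a response. With several covariates, a common compromise between linear and fully nonparametric models is single-index quantile regression (SIQR),

$$Y=m_0(X^{\mathsf T}\beta_0)+\epsilon,\qquad Q_\tau(\epsilon|X)=0. \tag{1.1}$$

Here $Q_\tau$ denotes the conditional $\tau$-quantile, $X\in R^p$ with $p\ge2$ fixed, $\|\beta_0\|=1$, $\beta_{0,1}>0$, and $m_0$ is unknown.

Wu, Yu and Yu (2010) estimated $\beta_0$ by minimizing an average of local linear losses. Kong and Xia (2008, 2012) analyzed a closely related alternating algorithm. Their 2008 argument uses a uniform Bahadur representation, expansions of the conditional quantile at an incorrect index, and more than ten auxiliary lemmas. Profile and spline estimators are treated by Ma and He (2016) and Zhang, Lian and Yu (2020).

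Lu, Li and Hu (2015) added the SCAD penalty of Fan and Li (2001) to the average loss, as Wu and Liu (2009) had done for linear quantile regression. Their proof consists of an existence argument, a separate sparsity lemma and a second minimization. All three rest on a quadratic expansion taken from Wu, Yu and Yu (2010).

We shorten both the selection argument and the analysis beneath it, using three observations.

1. Near a root-$n$ consistent minimizer, SCAD is exactly an $L_1$ penalty on the inactive coordinates, plus a constant. The two blocks of the Lagrange equation are then the two assertions of the oracle theorem.
2. The optimality conditions of the local fits allow us to center the covariates in the score. The fitting errors then cancel to first order, so a crude bound on them suffices.
3. Stretching the direction $\beta_0$ by $1/h$ makes the limiting Hessian invertible. Convexity then locates each iterate of the algorithm.

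The selection argument needs only the expansion. We prove the expansion under Assumptions B1–B5 of the Appendix, and the only non-elementary tool is a general maximal inequality. These assumptions go beyond the published A1–A4: they require bounded covariates, Lipschitz and nondegeneracy conditions, a suitable initial estimate, and a bandwidth in a range containing the recommended order $n^{-1/5}$. Some additions are unavoidable, because the theorem is false under A1–A4 alone. We do not claim that each of ours is necessary.

Several ingredients are borrowed. The existence argument is that of Fan and Li (2001). Sparsity is obtained from optimality conditions in, for example, Zou (2006) and Wang, Wu and Li (2012). Our use of convexity follows Hjort and Pollard (1993). Density-weighted centering and the geometric decay of the initial error appear in Kong and Xia (2008), who remove the singularity by adding a quadratic term to the criterion; see Xia (2006) for least squares.

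Section 2 defines the unpenalized estimator and states the expansion. Section 3 states the theorems, and Section 4 gives two counterexamples. The assumptions and proofs are in the Appendix.

## §2. The Minimized Average Loss Estimator

Let $(X_i,y_i)$, $1\le i\le n$, be an i.i.d. sample from (1.1), and put $X_{ij}=X_i-X_j$. Write $\psi(v)=\tau-I(v<0)$ and $\rho_\tau(v)=v\psi(v)$, so that $\psi(v)$ is a subgradient of $\rho_\tau$ at $v$. For a unit vector $\gamma$, a kernel $K$ and a bandwidth $h$, set

$$W_{ij}=\frac{K(X_{ij}^{\mathsf T}\gamma/h)}{\sum_lK(X_{lj}^{\mathsf T}\gamma/h)},\qquad (a_j,b_j)\in\arg\min_{a,b}\sum_i\rho_\tau(y_i-a-bX_{ij}^{\mathsf T}\gamma)W_{ij}, \tag{2.1}$$

$$L_\gamma(\beta)=\sum_j\sum_i\rho_\tau(y_i-a_j-b_jX_{ij}^{\mathsf T}\beta)W_{ij}. \tag{2.2}$$

One step of the algorithm replaces $\gamma$ by a minimizer of the convex function $L_\gamma$, rescaled to have unit length and positive first coordinate. The minimized average loss estimator (MALE) $\widetilde\beta$ is the limit of the iterates. Any limit point will do, so we need not assume convergence.

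Put $U=X^{\mathsf T}\beta_0$. Let $\varphi=\varphi(X)$ be the conditional density of $\epsilon$ at zero given $X$, and define

$$\bar\varphi(U)=\mathsf E(\varphi|U),\qquad \nu(U)=\mathsf E(\varphi X|U)/\bar\varphi(U),\qquad \xi=\xi(X)=X-\nu(U).$$

Then

$$\beta_0^{\mathsf T}\xi=0,\qquad \mathsf E(\varphi\xi|U)=0. \tag{2.3}$$

Let

$$\Gamma=\mathsf E\{\varphi\, m_0'(U)^2\xi\xi^{\mathsf T}\},\qquad S=\Gamma+\mathsf E\{\bar\varphi(U)m_0'(U)^2\xi\xi^{\mathsf T}\},\qquad Z_n=\frac1{\sqrt n}\sum_im_0'(U_i)\xi_i\psi(\epsilon_i).$$

To stretch the direction $\beta_0$, we use

$$\Pi=I_p-\beta_0\beta_0^{\mathsf T},\qquad D=\Pi+h^{-1}\beta_0\beta_0^{\mathsf T},\qquad H=S+\kappa\beta_0\beta_0^{\mathsf T},$$

where $\kappa=\mathsf E\{\varphi\, m_0'(U)^2\}\int v^2K(v)\,dv$. If $\Gamma$ has rank $p-1$, then $S$ has null space $R\beta_0$ and $H$ is positive definite. A superscript $+$ denotes the Moore–Penrose inverse.

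**Lemma 2.1** Assume B1–B5, fix $C$, and write $g=\sqrt n\,\Pi\gamma$. The convex function $u\mapsto L_\gamma(\beta_0+Du/\sqrt n)$ has a subgradient

$$G_\gamma(u)=H(u-g)+\Gamma g-Z_n+o_p(1)(1+\|u\|+\|g\|). \tag{2.4}$$

The $o_p(1)$ term is uniform over unit vectors $\gamma$ with $\|\gamma-\beta_0\|\le Ch^2$, over $\|u\|\le C\sqrt nh^2$, and over the choice of minimizers in (2.1).

**Lemma 2.2** Assume B1–B5. Then $\sqrt n(\widetilde\beta-\beta_0)=\Gamma^+Z_n+o_p(1)$. Moreover, with $V_n=S\Gamma^+Z_n$,

$$L_{\widetilde\beta}(\beta_0+u/\sqrt n)-L_{\widetilde\beta}(\beta_0)=\tfrac12u^{\mathsf T}Su-V_n^{\mathsf T}u+o_p(1) \tag{2.5}$$

uniformly on bounded sets of $u$.

The matrices in the published theorem are

$$\Sigma=\mathsf E\{m_0'(U)^2\,\mathrm{Cov}(X|U)\},\qquad \Delta=\mathsf E\{\bar\varphi(U)m_0'(U)^2\,\mathrm{Cov}(X|U)\}.$$

If $\varphi$ depends on $X$ only through $U$, then $\nu(U)=\mathsf E(X|U)$, $\Gamma=\Delta$ and $V_n=2Z_n$. In that case the central limit theorem gives

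$$S=2\Delta,\qquad V_n\xrightarrow{w}\mathrm N(0,4\tau(1-\tau)\Sigma). \tag{2.6}$$

Up to the sign of $V_n$, (2.5) and (2.6) are the expansion that Lu, Li and Hu (2015) quote as their (5.3).

## §3. The Variable Selection of SIQR

### 3.1 The SCAD Selection

For fixed $a>2$, the SCAD penalty $p_\lambda$ is nonnegative, equals $\lambda\theta$ for $0\le\theta\le\lambda$, and is constant for $\theta\ge a\lambda$. We use only these properties and its continuity. The estimator $\widehat\beta$ is a local minimizer, on the unit sphere, of

$$Q(\beta)=L_{\widetilde\beta}(\beta)+n\sum_{j=1}^pp_{\lambda_n}(|\beta_j|). \tag{3.1}$$

Let $A=\{j:\beta_{0,j}\ne0\}$. A subscript $A$ selects the corresponding subvector or principal submatrix. The theorems use the following condition, which follows from B1–B5 by Lemma 2.2.

**(E)** Expansion (2.5) holds uniformly on bounded sets, for some $V_n=O_p(1)$ and some fixed positive semidefinite $S$ with null space $R\beta_0$.

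**Theorem 3.1** (Consistency) Assume B1–B5, or merely (E). If $\lambda_n\to0$, then $Q$ has a local minimizer $\widehat\beta$ on the unit sphere with $\widehat\beta-\beta_0=O_p(n^{-1/2})$.

**Theorem 3.2** (Oracle) Assume B1–B5, or merely (E). If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then every root-$n$ consistent local minimizer $\widehat\beta$ on the unit sphere has the following properties.

(a) Sparsity: $\mathsf P(\widehat\beta_{A^c}=0)\to1$.

(b) Limit law: $\sqrt n(\widehat\beta_A-\beta_{0,A})=S_A^+V_{n,A}+o_p(1)$. If (2.6) holds, then

$$\sqrt n(\widehat\beta_A-\beta_{0,A})\xrightarrow{w}\mathrm N\big(0,\tau(1-\tau)\Delta_A^+\Sigma_A\Delta_A^+\big). \tag{3.2}$$

In particular, (3.2) holds under B1–B5 when $\varphi$ depends on $X$ only through $U$.

### 3.2 Relation to the Published Statement

The published theorem has $\Delta_A^{-1}$ in (3.2). This inverse never exists, because $\mathrm{Cov}(X|U)\beta_0=0$ and hence $\Delta_A\beta_{0,A}=0$. We therefore use the generalized inverse and keep the constraint $\|\beta\|=1$ of the model.

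With this reading, Theorems 3.1 and 3.2 give all the published conclusions from the expansion used in the published proof, with no further condition on the design or the bandwidth. Assumptions B1–B5 serve only to prove that expansion.

## §4. Two Counterexamples

Take $p=2$, $\tau=1/2$, $\beta_0=(1,1)^{\mathsf T}/\sqrt2$ and $\omega=(1,-1)^{\mathsf T}/\sqrt2$. Let $U$ and $T$ be independent and uniform on $[-1,1]$. Let $m_0$ be smooth and bounded, with $m_0(u)=e^u$ on $[-1,1]$. Both examples satisfy A1–A4 of Lu, Li and Hu (2015), once the factor $t$ missing after $\rho_\tau'(y)$ in their A3 is restored. Neither example is used in the proofs.

**Example 4.1** (The covariance formula) Let $X=U\beta_0+T\omega$ and $\epsilon=\epsilon_0/(1+T^2)$, where $\epsilon_0$ is standard normal and independent of $X$. Then B1–B4 hold, $\varphi=(1+T^2)/\sqrt{2\pi}$ and $\xi=T\omega=X-\mathsf E(X|U)$. Hence

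$$\Gamma=\frac{\mathsf E\{(1+T^2)T^2\}}{\mathsf E(1+T^2)\,\mathsf ET^2}\,\Delta=\frac65\Delta.$$

Under B5, Theorem 3.2 gives $\sqrt n(\widehat\beta-\beta_0)=\Gamma^+Z_n+o_p(1)$. The limiting covariance is therefore $25/36$ times the one in (3.2).

**Example 4.2** (The bandwidth) Let $X=U\beta_0+\{m_0(U)+T\}\omega$. Let $\epsilon$ be independent of $X$, with a smooth, symmetric, compactly supported density equal to $c>0$ on $[-1,1]$.

First fix a small $h$. Let $\mathsf E_s$ denote expectation with weight proportional to $K((U-s)/h)$. Let $\ell_s$ be the least squares line for $m_0(U)$ under $\mathsf E_s$; its slope $b(s)$ is positive. Since $\mathsf E\{\rho_\tau(\epsilon-d)-\rho_\tau(\epsilon)\}=cd^2/2$ for $|d|\le1$, the line $\ell_s$ is also the unique population version of the fit (2.1) at $\beta_0$.

By the uniform law of large numbers and convexity, the sample fits converge to these lines, uniformly in $j$ and in $\|\gamma-\beta_0\|\le n^{-1/4}$. So, uniformly for $\beta$ and $\gamma$ in this neighborhood, the derivative of $L_\gamma(\beta)/n$ along the circle, in the direction of $\omega$ and wherever it exists, converges in probability to

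$$-\frac c2\int_{-1}^1b(s)\,\mathsf E_s\{m_0(m_0-\ell_s)\}\,ds=-\frac c2\int_{-1}^1b(s)\,\mathsf E_s\{(m_0-\ell_s)^2\}\,ds<0.$$

Thus, with probability tending to one, no such $L_\gamma$ has a local minimizer inside the neighborhood. By a diagonal argument this remains true if $h\to0$ slowly enough. The penalty is constant near $\beta_0$ when $\lambda_n\to0$. Hence $\widetilde\beta$ and $\widehat\beta$ cannot both be root-$n$ consistent, although $h\to0$ and $nh\to\infty$.

## Appendix

The expansion is proved under the following assumptions.

**B1** $X$ is bounded. The support of $U$ is an interval $\mathcal U$, on which $U$ has a continuous positive density $f_U$.

**B2** $K$ is a symmetric Lipschitz density with compact support.

**B3** In a fixed neighborhood of zero, $\epsilon$ has a conditional density $f(t|x)$ that is Lipschitz in $t$, uniformly in $x$. The function $\varphi(x)=f(0|x)$ is bounded away from $0$ and $\infty$.

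**B4** On $\mathcal U$, $m_0$ is twice continuously differentiable and $\nu$ is Lipschitz. The matrix $\Gamma$ has rank $p-1$.

**B5** The bandwidth is nonrandom, with $nh^4/\log^2n\to\infty$ and $nh^6\to0$. The algorithm starts from a unit vector $\beta_0+O_p(h^2)$.

Assumption B5 allows $h\asymp n^{-1/5}$. It allows any root-$n$ consistent initial estimate, such as the normalized average derivative estimate under the conditions of Chaudhuri, Doksum and Samarov (1997) when $\mathsf Em_0'(U)\ne0$. Since $\sqrt nh^2\to\infty$, it also allows slower ones, so the root-$n$ rate is a conclusion and not a hypothesis.

We first derive the theorems from (E), and then prove Lemmas 2.1 and 2.2. For a unit vector $\beta=\beta_0+u/\sqrt n$, note that

$$\beta_0^{\mathsf T}u=-\|u\|^2/(2\sqrt n). \tag{5.1}$$

**Proof of Theorem 3.1** Consider the spherical cap $\|u\|\le C$. For large $n$, the penalty terms with $j\in A$ are constant on the cap. The other terms are nonnegative and vanish at $\beta_0$. By (E) and (5.1), on the boundary $\|u\|=C$,

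$$Q(\beta)-Q(\beta_0)\ge cC^2-C\|V_n\|+o_p(1),$$

where $c>0$ does not depend on $C$. For large $C$, the right side is eventually positive with probability as close to one as we wish. The minimum over the cap is then attained in its interior. Take for $\widehat\beta$ a local minimizer whose distance from $\beta_0$ is within $n^{-1/2}$ of the infimum over all local minimizers. □

**Proof of Theorem 3.2** Let $F_n(u)$ be the left side of (2.5), and put $\widehat u=\sqrt n(\widehat\beta-\beta_0)=O_p(1)$. If $G$ is a subgradient of $F_n$ at $\widehat u$, then for each $\delta>0$, uniformly over unit vectors $e$,

$$e^{\mathsf T}G\le\frac{F_n(\widehat u+\delta e)-F_n(\widehat u)}{\delta}\le e^{\mathsf T}(S\widehat u-V_n)+\delta\|S\|+o_p(1).$$

Hence $G=S\widehat u-V_n+o_p(1)=O_p(1)$.

With probability tending to one, $|\widehat\beta_j|>a\lambda_n$ on $A$ and $|\widehat\beta_j|<\lambda_n$ on $A^c$. Near $\widehat u$, the criterion is then a constant plus the convex function $F_n(u)+\sqrt n\lambda_n\|u_{A^c}\|_1$. Its directional derivatives tangent to the sphere are nonnegative. So $\widehat u$ minimizes it on the tangent hyperplane, and some subgradient is normal to that hyperplane:

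$$G+\sqrt n\lambda_n\zeta=\mu\widehat\beta. \tag{5.2}$$

Here $\mu$ is a scalar, $\zeta_A=0$, and $|\zeta_j|=1$ whenever $j\in A^c$ and $\widehat\beta_j\ne0$.

Since $1\in A$, the first coordinate of (5.2) gives $\mu=O_p(1)$. Therefore $\sqrt n\lambda_n\zeta=O_p(1)$, so $\zeta=o_p(1)$. This proves (a).

The $A$ block of (5.2) now reads $S_A\widehat u_A=V_{n,A}+\mu\beta_{0,A}+o_p(1)$. The null space of $S_A$ is $R\beta_{0,A}$, and the component of $\widehat u_A$ in it is $o_p(1)$ by (5.1). Multiplying by $S_A^+$ proves (b). □

**Notation for the lemmas.** Put $\sigma=\{\log n/(nh)\}^{1/2}$ and choose $\eta=\eta_n$ with

$$h^2+\sigma=o(\eta),\qquad h\eta+\sigma\eta/h=o(n^{-1/2}). \tag{5.3}$$

This is possible because, by B5,

$$\sqrt n\,(h+\sigma/h)(h^2+\sigma)=\sqrt{nh^6}+2\sqrt{h\log n}+\frac{\log n}{\sqrt{nh^4}}\to0.$$

The second relation in (5.3) gives $\eta=o(h^{3/2})$. Hence $\eta^2$ and $\sigma\sqrt\eta$ are also $o(n^{-1/2})$.

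Let $x$ lie in the support of $X$, and let $\|\gamma-\beta_0\|\le Ch^2$. Write

$$s=x^{\mathsf T}\beta_0,\qquad t=\frac{(X-x)^{\mathsf T}\gamma}h=\frac{U-s}h+O(h),\qquad K_\gamma=K(t),\qquad K_0=K\Big(\frac{U-s}h\Big).$$

Both kernels vanish outside a *window* $|U-s|\le c_0h$, which has probability $O(h)$. Also $K_\gamma-K_0=O(h)$. For small $h$, at least one half of the window lies in $\mathcal U$, so $e(s):=\mathsf EK_0\asymp h$ uniformly in $s$.

With $P_n$ denoting the sample mean, put

$$\langle F\rangle=\frac{P_n(K_\gamma F)}{P_nK_\gamma},\qquad \mathsf E_sF=\frac{\mathsf E(K_0F)}{e(s)},\qquad N_s(w)=\frac{P_n\{K_0w\psi(\epsilon)\}}{e(s)}.$$

At $x=X_j$ we have $\langle F\rangle=\sum_iW_{ij}F(X_i,y_i)$. Expectations act only on the generic observation $(X,Y)$. All bounds below are uniform in the other arguments, which may therefore depend on the sample.

We use the following maximal inequality (Giné and Guillou, 2001, Proposition 2.1; Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Let $\mathcal F_n$ be measurable classes of functions bounded by a common constant. Suppose that their $L_2$ covering numbers at radius $r\le1$ are at most $(c/r)^v$ under every probability measure, with $c$ and $v$ fixed. If $\sup_{\mathcal F_n}\mathsf EF^2=O(\delta_n)$ and $\log n/n\le\delta_n\le1$, then

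$$\sup_{F\in\mathcal F_n}|P_nF-\mathsf EF|=O_p\big(\sqrt{\delta_n\log n/n}\big). \tag{5.4}$$

**Lemma 5.1** (Linearization) Assume B1–B5. Let $w$ be a linear combination of $1$ and the coordinates of $X$ and $\nu(U)$, and let $\ell$ be an affine function of $X$. Suppose that $|w|\le C$ and $|\ell-m_0(U)|\le C\eta$ on the window. Then, uniformly in $x,\gamma,w,\ell$,

$$\langle w\psi(Y-\ell)\rangle=N_s(w)-\mathsf E_s\{\varphi w(\ell-m_0(U))\}+o_p(n^{-1/2}),\qquad N_s(w)=O_p(\sigma). \tag{5.5}$$

**Proof** Put $d=\ell-m_0(U)$ and $F=w\{K_\gamma\psi(\epsilon-d)-K_0\psi(\epsilon)\}$. We may truncate $w$ at $\pm C$.

The functions $F$, $K_0w\psi(\epsilon)$ and $K_\gamma$ are sums of products of at most three bounded factors. Each factor is a fixed function of bounded variation applied to a member of a fixed finite-dimensional space. So the covering condition holds (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). The Borel parametrization by a Euclidean set gives measurability.

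By B3, $\mathsf E\{\psi(\epsilon-d)|X\}=-\varphi d+O(d^2)$, and $\psi(\epsilon-d)\ne\psi(\epsilon)$ with conditional probability $O(|d|)$. Consequently

$$\mathsf EF=-\mathsf E(K_0\varphi wd)+O(h\eta^2+h^2\eta),\qquad \mathsf EF^2=O(h\eta+h^3)=O(h\eta).$$

Applying (5.4) to the three classes gives

$$P_nF-\mathsf EF=O_p(h\sigma\sqrt\eta),\qquad N_s(w)=O_p(\sigma),\qquad P_nK_\gamma=e(s)\{1+O_p(h)\}.$$

Now divide $P_n\{K_0w\psi(\epsilon)\}+P_nF$ by $P_nK_\gamma$. This gives (5.5) with remainder $O_p(\eta^2+h\eta+\sigma\sqrt\eta)=o_p(n^{-1/2})$. □

**Proof of Lemma 2.1** We use an elementary fact: if a convex function has a subgradient pointing strictly outward at every point of a sphere, then all its minimizers lie in the enclosed closed ball. Indeed, the function increases strictly along each ray from the center once the ray leaves the ball.

*Step 1: a crude bound on the local fit.* Write a local line as $\ell_\theta=m_0(s)+m_0'(s)ht+\theta_1+\theta_2t$. On the window, $\ell_0-m_0(U)=O(h^2)$. For $\|\theta\|=\eta$ and $w=(\theta_1+\theta_2t)/\eta$, (5.3) and (5.5) give

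$$-\langle w\psi(Y-\ell_\theta)\rangle=\eta\,\mathsf E_s(\varphi w^2)+o_p(\eta).$$

The factor $\mathsf E_s(\varphi w^2)$ is bounded away from zero. This is because half of the window lies in $\mathcal U$, and the quadratic forms $\int_0^\infty(\theta_1\pm\theta_2v)^2K(v)\,dv$ are positive definite.

The left side is the outward component of a subgradient of $\theta\mapsto\langle\rho_\tau(Y-\ell_\theta)\rangle$. So, with probability tending to one, every fitted line $\widehat\ell=\widehat a+\widehat b(X-x)^{\mathsf T}\gamma$ satisfies

$$\widehat\ell-m_0(U)=O(\eta)\ \text{ on the window},\qquad \widehat b=m_0'(s)+O(\eta/h). \tag{5.6}$$

For $w=1$ or $w=t$, optimality and convexity give

$$\langle w\psi(Y-\widehat\ell-w/n)\rangle\le0\le\langle w\psi(Y-\widehat\ell+w/n)\rangle.$$

By (5.5), the shifts $\pm w/n$ change these averages by $o_p(n^{-1/2})$. Therefore

$$\langle\psi(Y-\widehat\ell)\rangle=o_p(n^{-1/2}),\qquad \langle t\psi(Y-\widehat\ell)\rangle=o_p(n^{-1/2}). \tag{5.7}$$

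*Step 2: centering.* The stretched covariate $z=D(X-x)$ is bounded on the window, and

$$z=\xi-\xi(x)+t\beta_0+r,\qquad r=\Pi\{\nu(U)-\nu(s)\}+\Big(\frac{U-s}h-t\Big)\beta_0=O(h). \tag{5.8}$$

Insert this into $\langle z\psi(Y-\widehat\ell)\rangle$. The two middle terms are negligible by (5.7). Applying (5.5) to the coordinates of $r/h$ shows that $r$ contributes $O_p(h\eta)=o_p(n^{-1/2})$. Only $\xi$ remains.

Now $\widehat\ell-m_0(U)$ equals $\widehat b\,\xi^{\mathsf T}g/\sqrt n$ plus a function of $U$. By (2.3), that function drops out of (5.5) when $w$ is a coordinate of $\xi$. Thus

$$\sqrt n\langle z\psi(Y-\widehat\ell)\rangle=\sqrt nN_s(\xi)-\widehat b\,\mathsf E_s(\varphi\xi\xi^{\mathsf T})g+o_p(1).$$

For $\beta=\beta_0+Du/\sqrt n$, let $\ell^\beta=\widehat a+\widehat b(X-x)^{\mathsf T}\beta$. Since $1-\beta_0^{\mathsf T}\gamma=O(h^4)$, on the window we have

$$\ell^\beta-\widehat\ell=\widehat b\,z^{\mathsf T}(u-g)/\sqrt n+O(h^4)=O(h^2).$$

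Comparing (5.5) at $\ell^\beta$ and at $\widehat\ell$, we obtain

$$\sqrt n\langle z\psi(Y-\ell^\beta)\rangle=\sqrt nN_s(\xi)-\widehat b\,\mathsf E_s(\varphi\xi\xi^{\mathsf T})g-\widehat b\,\mathsf E_s(\varphi zz^{\mathsf T})(u-g)+o_p(1). \tag{5.9}$$

*Step 3: averaging.* Multiply (5.9) by $-\widehat b$ and average over $x=X_1,\dots,X_n$. The left side becomes a subgradient $G_\gamma(u)$. On the right we may replace $\widehat b$ by $m_0'(s)$, by (5.6) and because $\sqrt n\sigma\eta/h\to0$ and $\eta/h\to0$.

The two matrix coefficients are then averages of bounded i.i.d. terms. By Lebesgue's differentiation theorem, (2.3), (5.8) and the symmetry of $K$, for almost every $x$,

$$\mathsf E_s(\varphi\xi\xi^{\mathsf T})\to\mathsf E(\varphi\xi\xi^{\mathsf T}|U=s),$$

$$\mathsf E_s(\varphi zz^{\mathsf T})\to\mathsf E(\varphi\xi\xi^{\mathsf T}|U=s)+\bar\varphi(s)\Big\{\xi(x)\xi(x)^{\mathsf T}+\beta_0\beta_0^{\mathsf T}\int v^2K(v)\,dv\Big\}.$$

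By dominated convergence and Chebyshev's inequality, the coefficients of $g$ and $u-g$ tend in probability to $\Gamma$ and $H$.

The remaining term is

$$-\frac1{\sqrt n}\sum_ic_i\xi_i\psi(\epsilon_i),\qquad c_i=\frac1n\sum_j\frac{m_0'(U_j)K((U_i-U_j)/h)}{e(U_j)}.$$

Given $U_i=v$, the variance of $c_i$ is $O(1/(nh))$, and its mean is

$$\int m_0'(s)K\Big(\frac{v-s}h\Big)\frac{f_U(s)}{e(s)}\,ds+O\Big(\frac1{nh}\Big).$$

This mean is bounded and tends to $m_0'(v)$ at interior points of $\mathcal U$. Hence $\mathsf E\{c_i-m_0'(U_i)\}^2\to0$. Given the covariates, the $\psi(\epsilon_i)$ are independent, bounded and centered. So the remaining term differs from $-Z_n$ by a quantity tending to zero in mean square. This proves (2.4). □

**Proof of Lemma 2.2** Put $g^*=\Gamma^+Z_n=O_p(1)$. Since $Z_n\perp\beta_0$, we have $\Gamma g^*=Z_n$. The main term of (2.4) is therefore $H\{u-M(g)\}$, where

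$$M(g)=g-H^{-1}\Gamma(g-g^*).$$

On $\beta_0^\perp$ we have $0<\Gamma\le S=H$. Thus $M$ maps $\beta_0^\perp$ into itself, fixes $g^*$, and contracts the norm $\|v\|_S=(v^{\mathsf T}Sv)^{1/2}$ by a factor $q<1$.

Let $\mathcal N$ be the set of unit vectors $\gamma$ with $\gamma^{\mathsf T}\beta_0\ge0$ and $\|g-g^*\|_S\le C\sqrt nh^2$. For large $C$, it eventually contains the initial estimate with probability as close to one as we wish. With probability tending to one it lies within $O(h^2)$ of $\beta_0$, so Lemma 2.1 applies throughout it.

For each fixed $\delta>0$, with probability tending to one, $G_\gamma$ points strictly outward on the sphere with center $M(g)$ and radius $\delta(1+\|g\|)$, for all $\gamma\in\mathcal N$. Hence every minimizer of $L_\gamma$ has

$$u=M(g)+o_p(1)(1+\|g\|).$$

The corresponding $\beta$ is $\beta_0+O(h)$, so normalization multiplies it by $1+O(h)$. With $q_1=(1+q)/2$, the next iterate therefore satisfies

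$$\|g_{\rm new}-g^*\|_S\le q_1\|g-g^*\|_S+\varepsilon_n$$

for all $\gamma\in\mathcal N$, with probability tending to one, where $\varepsilon_n=o_p(1)$ does not depend on $\gamma$.

It follows that the iterates stay in $\mathcal N$, and that every limit point has $\|g-g^*\|_S\le\varepsilon_n/(1-q_1)$. Together with (5.1), this proves the first assertion.

At $\gamma=\widetilde\beta$, (2.4) now reads $G_{\widetilde\beta}(u)=H(u-g^*)+o_p(1)$ on bounded sets. Since $D^{-1}\to\Pi$, the left side of (2.5) has the subgradient

$$D^{-1}G_{\widetilde\beta}(D^{-1}u)=S(u-g^*)+o_p(1)=Su-V_n+o_p(1),$$

uniformly on bounded sets. Integrating along the segment from $0$ to $u$ gives (2.5). □
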